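# Termination of the edge-based sum of squares hierarchy is undecidable for generic planar sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie's sparse sum of squares (SOS) relaxation for sensor network localization has one moment matrix per edge. It yields sensor locations when these matrices satisfy the flat extension condition, and Nie asked what this condition means geometrically. We study the question for the hierarchy obtained by raising the order of his relaxation. Flat solutions of value zero correspond to realizations of finite covers of the network. Our main result is that no algorithm decides whether the solutions of maximum rank ever become flat, even for one fixed graph in the plane, with exact distances and generic positions. Each instance of the halting problem is turned into an open ball of configurations. If the machine halts, the hierarchy terminates at every generic point of the ball. Otherwise it terminates at no point of the ball. In both cases each sensor has at most two possible locations.

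**Key words:** Sensor network localization, sum of squares (SOS), flat extension, graph covers, generic configurations, undecidability.

## 1 Introduction

A sensor network consists of sensors $x_1,\dots,x_n$ at unknown positions, anchors $a_1,\dots,a_m$ at known positions, and edge sets $\mathcal A\subset[n]\times[n]$ and $\mathcal B\subset[n]\times[m]$. Given distances $d_{ij}$ and $e_{il}$, a *realization* is a common zero of the polynomials

$$g_{ij}=\|x_i-x_j\|^2-d_{ij}^2\quad((i,j)\in\mathcal A),\qquad h_{il}=\|x_i-a_l\|^2-e_{il}^2\quad((i,l)\in\mathcal B).$$

We work in the plane. A *configuration* $p$ assigns a true position to each sensor and anchor, and so determines exact distances. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

The first thing to ask about a localization method is which networks it solves. For the semidefinite relaxation of Biswas and Ye [1], So and Ye [21] showed that the answer is uniqueness of the realization in all higher dimensions. For generic frameworks, this kind of uniqueness is characterized by stress matrices [6], as is uniqueness in the given dimension [5].

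Nie [15] proposed to minimize $\sum g_{ij}^2+\sum h_{il}^2$ by an SOS relaxation whose blocks are the edges. It can return several locations for a sensor, and it is stronger than the edge-based semidefinite relaxation [7]. Locations are extracted under a rank condition called flat extension. The geometric meaning of this condition is posed as an open problem in [15, Remark 3.10 and Section 6].

When flat extension fails, the standard remedy is to raise the order. For the dense hierarchy this always succeeds if there are finitely many realizations [11]. It is therefore natural to expect a criterion, at least for generic networks, that says when raising the order of the edge-based relaxation succeeds.

We prove that no decidable criterion exists. There is one graph, and a computable sequence of open balls $U_1,U_2,\dots$ of its planar configurations, with the following properties (Theorem 3.1).

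* If the $N$-th Turing machine halts, then at each generic $p\in U_N$ all optimal solutions of sufficiently high order are flat.
* If it does not halt, then at each $p\in U_N$ and at every order, the optimal solutions of maximum rank are not flat.

The theorem concerns unbounded order. At any single order, including the order two used in [15], the question is decidable by quantifier elimination.

Sparse hierarchies converge under the running intersection property and an archimedean assumption [10]. Edge blocks lack this property when the sensor graph has a cycle. Algebraic conditions for tightness and for the extraction of minimizers are given in [17, 4, 22]. The closest published hardness result we know is due to Vargas [23]: deciding finite convergence of Lasserre's hierarchy is NP-hard. That hardness rests on degenerate instances, since finite convergence of the dense archimedean hierarchy is generic [16]. In our theorem the only constraints are Euclidean distances, and all sensors and anchors may be perturbed independently.

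Several ideas are borrowed. Graph covers explain local linear programming relaxations of discrete problems [24, 19], and Section 2.2 adapts that argument. Reducing Hilbert's tenth problem to nonnegativity of coefficients of rational series is classical [20]; see also [14]. Computing with linkages goes back to Kempe [8]. We also use the variation estimate of Lasota and Yorke [9]. The new work is to make a network enforce exact identities between measures although its positions satisfy no algebraic relation, and to prove termination at a finite order.

We write $\mathbb N=\{0,1,\dots\}$, $|\alpha|=\sum_i\alpha_i$, $\delta_t$ for the unit mass at $t$, and $A\bullet B=\operatorname{trace}(AB)$. Measures are nonnegative Borel measures unless called signed. A *coupling* of two measures is a measure on the product with those marginals.

Section 2 defines the hierarchy and relates flat extension to covers. Section 3 states the main theorem and builds the network. Section 4 constructs false solutions of all orders, Section 5 proves termination, and Section 6 concludes.

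## 2 The edge-based SOS hierarchy

### 2.1. The relaxations

Assume that every sensor lies on an edge of $\mathcal A$. The moment relaxation of order $k\ge2$ has one linear functional $L_e$ for each $e=(i,j)\in\mathcal A$, defined on polynomials in $(x_i,x_j)$ of degree at most $2k$:

$$\begin{aligned}\min\ &\sum_{e\in\mathcal A}L_e(g_e^2)+\sum_{(i,l)\in\mathcal B}L_i(h_{il}^2)\\ \text{s.t. }&L_e(1)=1,\qquad L_e(q^2)\ge0\quad(\deg q\le k),\\ &\text{all }L_e\text{ with }i\in e\text{ have the same restriction }L_i\text{ to polynomials in }x_i.\end{aligned}\tag{2.1}$$

The case $k=2$ is (3.10)–(3.12) of [15]. Let $Y_k$ be the set of feasible points of value zero. For exact distances this is the optimal set.

Let $I_e$ be the ideal generated by $g_e$ and the polynomials $h_{il}$ of the two ends of $e$. Let $Z_e\subset\mathbb R^4$ be its zero set. If $L_e(g^2)=0$, then $L_e(gq)=0$ for $\deg q\le k$, by Cauchy–Schwarz. Hence for each fixed polynomial $F$, all large $k$, and all $L\in Y_k$,

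$$L_e(F)=0\ \text{ if }F\in I_e,\qquad L_e(F)\ge0\ \text{ if }F\text{ is SOS modulo }I_e.\tag{2.2}$$

A *measure solution* consists of compactly supported probability measures $\mu_i$ on $\mathbb R^2$ and, for each $e=(i,j)$, a coupling $\mu_e$ of $\mu_i$ and $\mu_j$ supported on $Z_e$. Its moments belong to $Y_k$ for every $k$.

### 2.2. Flat extension and covers

Let $M_s(L_e)$ be the matrix of the form $q\mapsto L_e(q^2)$ on polynomials of degree at most $s$. Define $M_s(L_i)$ likewise. We call $L$ *flat* if, for some $s<k$, we have $\operatorname{rank}M_s=\operatorname{rank}M_{s+1}$ for all $L_e$ and $L_i$.

We use the theorem of Curto and Fialkow [3, 12]. If $M_{s+1}\succeq0$ has the same rank as $M_s$, then the moments of degree at most $2s+2$ have a unique representing measure. Its support is finite and equals the common zero set of the polynomials in $\ker M_{s+1}$. For flat $L$, let $V_i$ be the support obtained from $L_i$. These are the extracted locations.

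Call $L\in Y_k$ *maximal* if $L_e(q^2)=0$ implies $L'_e(q^2)=0$ for all $L'\in Y_k$. Relative interior points of $Y_k$ are maximal. Thus the maximal solutions are those of maximum rank, which interior point methods typically return. We say that the hierarchy *terminates at order $k$* if the maximal solutions in $Y_k$ are flat.

A *finite cover* of the network replaces each sensor by the same finite number of copies, and each edge of $\mathcal A$ by a perfect matching between the copies of its ends. Copies inherit all distances, including those to anchors.

**Theorem 2.1.**

(i) *If $L\in Y_k$ is flat, some finite cover has a realization in which the copies of each sensor $i$ occupy exactly the set $V_i$.*

(ii) *Every realization of a finite cover gives a flat element of $Y_k$ for all large $k$.*

(iii) *If $L\in Y_k$ is flat and maximal, then $V_i$ is the set of all locations of copies of $i$ in realizations of finite covers.*

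(iv) *If some measure solution has a marginal $\mu_i$ with infinite support, then for every $k$ and every maximal $L\in Y_k$, the ranks of $M_0(L_i),\dots,M_k(L_i)$ increase strictly.*

*Proof.* (i) Let $\mu_e,\mu_i$ be the representing measures. By uniqueness, $\mu_e$ has marginals $\mu_i,\mu_j$. Each generator $g$ of $I_e$ vanishes on its support. For $s\ge1$ this follows from $L_e(g^2)=0$. For $s=0$ there is one atom, and $L_e(g)=0$.

The weights of the atoms are a positive solution of a rational linear system, so we may replace them by positive rational weights. Let $c$ be a common denominator. Place $c\mu_i(\{x\})$ copies of $i$ at $x$. For each $e=(i,j)$, match $c\mu_e(\{(x,y)\})$ copies of $i$ at $x$ with copies of $j$ at $y$. The marginal equations allow this to be done with a perfect matching.

(ii) The empirical distributions of the copies form a finitely supported measure solution. The ranks of its moment matrices are eventually constant.

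(iii), (iv) Suppose $L$ is maximal and $\operatorname{rank}M_s(L_i)=\operatorname{rank}M_{s+1}(L_i)$. Every $q\in\ker M_{s+1}(L_i)$ satisfies $\int q^2d\mu_i=0$ in every measure solution. So $\mu_i$ is supported on the finite set $V_i$. This proves (iv), and with (i) and (ii) it proves (iii). □

**Example 2.2.** Join three sensors to each other and to the anchors $(0,0)$ and $(4,0)$. Choose the anchor distances so that $x_i=(i,\pm1)$, and let $d_{ij}^2=(i-j)^2+4$. Adjacent sensors need opposite signs, so the triangle has no realization. Its double cover, a hexagon, has one. This gives a flat element of $Y_2$ with two atoms per sensor.

## 3 A universal network

**Theorem 3.1.** *Let $H\subset\{1,2,\dots\}$ be recursively enumerable. There are a graph $(\mathcal A,\mathcal B)$ and an algorithm which, given $N\ge1$, outputs an open ball $U_N$ of planar configurations, with rational center and radius, such that the following hold for exact distances.*

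(i) *For every $p\in U_N$, each sensor has at most two locations over all realizations.*

(ii) *If $N\notin H$, then for every $p\in U_N$ the hierarchy terminates at no order.*

(iii) *If $N\in H$ and $p\in U_N$ is generic, then for all sufficiently large $k$ every $L\in Y_k$ is flat, and every extracted location occurs in a realization.*

We first encode $H$ in linear equations between measures on the line. We then build a network in which the distribution of one sensor must solve these equations.

### 3.1. A linear system of measures

By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is an integer polynomial $P$ in $r$ variables such that $N\in H$ if and only if $P(\alpha)=0$ for some $\alpha\in\mathbb N^r$ with $\alpha_1=N$. Put $Q=\prod_{i=1}^r(2-T_i)^{2\deg P+1}$. Differentiating the geometric series shows that

$$\sum_{\alpha\in\mathbb N^r}P(\alpha)^22^{-|\alpha|}T^\alpha=\frac{R(T)}{Q(T)},\qquad\sum_{\alpha:\,\alpha_1=0}2^{-|\alpha|}T^\alpha=\frac{R_0(T)}{Q(T)}$$

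for integer polynomials $R,R_0$. Let $D$ bound the degrees of $Q,R,R_0$, and put $W=2D+2$.

Let $\gamma_0,\dots,\gamma_r$ satisfy

$$|N\gamma_1-1|<\tfrac1{10N},\qquad|\gamma_i-1|<\tfrac1{10}\quad(i\ne1).\tag{3.1}$$

Write $S_i$ for translation of measures by $\gamma_i$, and $S=(S_1,\dots,S_r)$. The unknowns are finite, compactly supported measures $\eta_1,\dots,\eta_4$ and $\lambda_j,\kappa_j$ $(0\le j<W)$ on $\mathbb R$. Separating positive and negative coefficients, write

$$Q(S)\eta_4-R(S)\eta_1+R_0(S)\eta_2=A^+-A^-,$$

where $A^\pm$ are sums of translates of unknowns. The system is

$$2\eta_3+2\eta_2=S_1\eta_3+2\eta_1,\qquad A^+=\sum_jS_0^j\lambda_j,\qquad A^-=\sum_jS_0^j\kappa_j,\qquad\sum_j\lambda_j=\sum_j\kappa_j.\tag{3.2}$$

Introduce unknowns for copies, translates and partial sums. This rewrites (3.2) in unknowns $\eta_1,\dots,\eta_J$, using only equations of the forms

$$\eta_a=\eta_b+\eta_c,\qquad\eta_a=\eta_b,\qquad\eta_a=S_i\eta_b.\tag{3.3}$$

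We arrange that every unknown occurs and that the indices within each equation are distinct. The list of equations does not depend on $N$.

**Lemma 3.2.** *Assume (3.1).*

(a) *If $N\notin H$, the system has a solution supported in $[0,W]$ with $\eta_1=\delta_0$ and $\eta_2=2^{-N}\delta_{N\gamma_1}$.*

(b) *Let $N\in H$, and let $\gamma_0,\dots,\gamma_r$ be linearly independent over $\mathbb Q$. If a solution has $\eta_1=c\delta_0$ and $\eta_2$ supported in $[1-\frac1{2N},1+\frac1{2N}]$, then all its measures vanish.*

*Proof.* The last three equations in (3.2) imply that $A^+$ and $A^-$ have the same image on the circle $\mathbb R/\gamma_0\mathbb Z$. On signed measures on this circle, each $2-S_i$ is invertible by a Neumann series. So when $\eta_1=c\delta_0$ and $\eta_2=c2^{-N}\delta_{N\gamma_1}$, the two images agree exactly when the image of $\eta_4$ is

$$c\sum_{\alpha\in\mathbb N^r}\big(P(\alpha)^2-\mathbf 1_{\{\alpha_1=N\}}\big)2^{-|\alpha|}\,\delta_{\alpha_1\gamma_1+\dots+\alpha_r\gamma_r}.\tag{3.4}$$

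(a) Take $c=1$ and $\eta_3=\sum_{0\le j<N}2^{-j}\delta_{j\gamma_1}$. The measure (3.4) is nonnegative. Let $\eta_4$ be its lift to $[0,\gamma_0)$. Then $A^\pm$ are supported in $[0,1.1(D+1)]\subset[0,W\gamma_0)$. Cutting them at multiples of $\gamma_0$ defines $\lambda_j$ and $\kappa_j$.

(b) Restrict the first equation of (3.2) to the complement of $\gamma_1\mathbb Z$ and compare total masses. This shows that $\eta_2$ and $\eta_3$ vanish there. By (3.1), $\eta_2=c'\delta_{N\gamma_1}$.

The masses $\xi_j=\eta_3(\{j\gamma_1\})$ satisfy $\xi_j=\xi_{j-1}/2$ for $j\ne0,N$. Compact support forces $\xi_j=0$ for $j<0$ and for $j\ge N$. The equations at $0$ and $N$ now give $c'=c2^{-N}$, so (3.4) applies.

The atoms in (3.4) are distinct on the circle. A zero of $P$ with $\alpha_1=N$ gives an atom of mass $-c2^{-|\alpha|}$. Hence $c=0$, and all unknowns vanish. □

### 3.2. Building blocks

We describe a *nominal* configuration, depending on a small $\varepsilon>0$, together with its perturbations.

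One anchor, the *pivot*, is nominally at the origin. A *dial* is a sensor $v$ joined to the pivot. It is in *state* $t$ if it is at its true position $p_v$ rotated about the pivot by the angle $\varepsilon t$. The true state is $0$.

**Steps.** Let the true positions of dials $v,w$ have polar angles $\theta_v,\theta_w$ about the pivot. By the law of cosines, the equation of an edge $(v,w)$ says

$$t_w=t_v\quad\text{or}\quad t_w=t_v+\tau_{vw},\qquad\tau_{vw}=2(\theta_v-\theta_w)/\varepsilon,$$

modulo $2\pi/\varepsilon$. We call $\tau_{vw}$ the *step*, and say that the state *stays* or *moves*. Any steps that sum to zero around each cycle can be realized by placing the dials within $O(\varepsilon)$ of $(3,0)$. Dials placed in this way are *main dials*.

**Guards.** We can confine a dial to any *allowed set* that is a finite union of nondegenerate closed intervals with $0$ in its interior.

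For each complementary arc of the dial's circle, put an anchor $b$ at the midpoint of the arc. Add a sensor $y$, the *guard*, at distance $a$ from the dial and $c$ from $b$. Choose $|a-c|$ equal to the distance from $b$ to the ends of the arc, and $a+c$ larger than the diameter of the circle. The guard can then be placed exactly when the dial position $x$ satisfies

$$\|x-b\|^2-(a-c)^2\ge0.\tag{3.5}$$

Modulo the two equations of the guard, the left side equals $\|c(x-y)+a(y-b)\|^2/(ac)$. A small perturbation of the configuration moves the ends of the forbidden arc only slightly.

**Junctions.** Fix a number $B$ exceeding the absolute values of all allowed states of main dials. An *adder* has three dials, its *ports*, nominally at $(0,1)$, $(2,1)$ and $(1,-2)$. They are joined to a further sensor $z$, its *center*, nominally at $(1,0)$.

Each port has allowed set $[-2B,2B]$ and is joined to one main dial. We call these main dials the two *inputs* and the *output*, in that order. On a port's edge to its main dial, the angle $\varepsilon\tau_{vw}$ is bounded away from $2\pi\mathbb Z$. So for small $\varepsilon$ the two states must be equal.

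By the implicit function theorem, near the true positions the edge from port $i$ to the center says $t_i=\varphi_i(z)$. Here $\varphi_i$ is analytic and $\varphi_i(p_z)=0$. At the nominal configuration,

$$\varepsilon\nabla\varphi_1=(-1,1),\qquad\varepsilon\nabla\varphi_2=(1,1),\qquad\varepsilon\nabla\varphi_3=(0,1).$$

Thus $(\varphi_1,\varphi_2)$ are local coordinates, and $\varphi_3=\Phi(\varphi_1,\varphi_2)$ with $\Phi(0,0)=0$.

The three ports are not collinear, so their circles meet only at $p_z$. By compactness, for small $\varepsilon$, any $z$ compatible with some allowed state of each port lies in this coordinate neighborhood. Given $\delta>0$, small $\varepsilon$ and small perturbations also give

$$\big\|\Phi(t_1,t_2)-\tfrac12(t_1+t_2)\big\|_{C^2([-3B,3B]^2)}<\delta,\qquad|\Phi(t_1,t_2)|\le0.6\,(|t_1|+|t_2|)\tag{3.6}$$

on that square. A *halver* is an adder whose second port is replaced by an anchor at the same position. It has one input, and its output is $\Phi(t_1,0)$. Adders and halvers are called *junctions*. Each has its own function $\Phi$.

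### 3.3. The network

After perturbation, different edges have unrelated steps. The following layout nevertheless gives exact equalities, because a single cycle serves all translations in a given direction.

Introduce *directions* $u_j$ for the unknowns, $b_h$ for the equations of (3.3), and one more direction $\sigma$. Their nominal values are $100W$ times distinct powers of $3$. Introduce also directions $\sigma_0,\dots,\sigma_r$, with nominal values $\sigma_1=\sigma+1/N$ and $\sigma_i=\sigma+1$ for $i\neq1$. Using nominal values, put

$$\Delta=2\Big(\sigma+\sum_ju_j+\sum_hb_h\Big),\qquad\ell=1000\Delta,\qquad\Omega=1000\ell,\qquad B=300\Omega.$$

Give each occurrence of an unknown a sign $\iota$. In a sum equation use $(\iota_a,\iota_b,\iota_c)=(0,-1,1)$. In the other equations use $(\iota_a,\iota_b)=(1,0)$. For an occurrence of $\eta_j$ in equation $h$, form the sequence of *labels*

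$$u_j,\qquad u_j+b_h,\qquad u_j+b_h+\iota\sigma,\qquad b_h+\iota\sigma.\tag{3.7}$$

Consecutive distinct labels form *chains* of two labels, with directions $b_h$, $\sigma$ and $u_j$ respectively. Equation $h$ contributes one further chain:

* $(b_h-\sigma,\ b_h,\ b_h+\sigma)$ with direction $\sigma$, for $\eta_a=\eta_b+\eta_c$;
* $(b_h,\ b_h+\sigma)$ with direction $\sigma$, for $\eta_a=\eta_b$;
* $(b_h,\ b_h+\sigma)$ with direction $\sigma_i$, for $\eta_a=S_i\eta_b$.

Chains with the same direction are disjoint. Nominal values of distinct labels differ by at least $100W$.

The *data slot* of a label $\beta$ is the interval $\Omega+\beta+[-2W,2W]$. The one exception is $u_2$, whose slot is $\Omega+u_2+[1-\frac1{3N},1+\frac1{3N}]$. All data slots lie within $\Delta$ of $\Omega$. The slot of $u_1$ is the *source*. Put

$$O=[-1,1],\qquad C=[\Omega-\ell,\Omega+\ell],\qquad\Gamma=C+2\Omega.$$

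The *hub* $v_0$ is a main dial whose allowed set $K$ is the union of $O$, $\Gamma$ and the data slots. We attach four kinds of parts to it. All dials named below are main dials.

**Exchanges.** For each direction $\tau$, attach a 4-cycle at the hub, with steps

$$10\Delta,\qquad100\Delta,\qquad\tau-10\Delta,\qquad-\tau-100\Delta.$$

Let $K^+$ and $K^-$ be the unions of the slots that have a right neighbor, respectively a left neighbor, in a chain of direction $\tau$. Let $K^0=K\setminus(K^+\cup K^-)$. The three new dials have allowed sets

$$K\cup(K^++10\Delta),\qquad K^0\cup(K^++10\Delta)\cup(K^-+100\Delta),\qquad K\cup(K^-+100\Delta).$$

**Generators.** A generator has dials $w_0,\dots,w_8$, where $w_j$ has allowed set $O\cup2^jC$. For $1\le j\le8$, a halver has input $w_j$ and output $w_{j-1}$. A path of 261 edges returns from $w_8$ to $w_0$. Its first step is $\ell-255(\Omega-\ell/2)$, and its other steps are $-\ell$. Its inner dials have allowed set $O\cup[\Omega-\ell,\Omega+300\ell]$. We use two generators.

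**The lock.** Attach a path $v_0,v_1,v_2$ with steps $-(\Omega+u_1)$ and $-2\Omega$. The allowed set of $v_1$ is $K$ without the source, and that of $v_2$ is $O\cup C$. An adder has the dials $w_0$ of the two generators as inputs and $v_2$ as output.

**The balance.** One more adder has the hub as both inputs. Its output is a new dial with allowed set $O\cup C\cup(C+\Omega)$.

The exchanges will impose the equations (3.3). The lock will force the source to carry a point mass and leave the other data slots free, at the price of some mass in $\Gamma$. The balance will prevent $\Gamma$ from carrying mass when the data slots carry none.

The graph is independent of $N$. Its *core* consists of all sensors except guards.

**The ball $U_N$.** In a perturbed configuration, define the actual value of a direction as the sum of the first and third steps of its cycle. The second and fourth steps then sum to its negative. Put $\gamma_i=\sigma_i-\sigma$, using actual values. Define $\Omega'$ so that the step of $(v_0,v_1)$ is $-(\Omega'+u_1)$.

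We choose $\delta$, then $\varepsilon$, and then a small rational ball $U_N$ near the nominal configuration. Throughout $U_N$ we require (3.6) to hold. We also require the steps between main dials, and the ends of allowed intervals, to be within $\delta$ of their nominal values. Perturbed intervals keep their names.

The tolerance $\delta$ must preserve (3.1) and the finitely many estimates below. Each holds with a positive margin for nominal steps and linear $\Phi$. They involve only sums of steps, ends of intervals, and the first two derivatives of finitely many compositions and inverses of the functions $\Phi$. So $\delta$, $\varepsilon$ and $U_N$ can be computed from $N$ by bounding explicit functions on compact sets.

Each $\gamma_i$ involves the angles of dials that occur in no other $\gamma_j$. A nontrivial integer relation among the $\gamma_i$ therefore gives a nontrivial relation $\prod_v(e^{2\mathrm i\theta_v})^{n_v}=1$. This is an algebraic relation among the coordinates of $p$. Hence *the $\gamma_i$ are linearly independent over $\mathbb Q$ when $p$ is generic.*

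Call an allowed state of a main dial *small* if it lies in $O$, and *large* otherwise.

**Lemma 3.3.** *For compatible allowed states, the following hold.*

(a) *On $(v_0,v_1)$, states in the source move to small states, and all other states stay. On every other edge between main dials, the two states are either small and equal, or both large.*

(b) *The inputs and output of a junction are all small or all large. If one input of the balance lies in $\Gamma$, the other lies in a data slot.*

(c) *Follow a state $t$ in a data slot once around the exchange of direction $\tau$. If its slot is in no chain of that direction, it returns as $t$. Otherwise it returns as $t\pm\tau$ in a neighboring slot of its chain. Each such transition is possible when the initial and final states are more than $10\delta$ from the ends of their slots.*

*Proof.* (a) A small state that moves lands outside the allowed set. On $(v_0,v_1)$ the source cannot stay. Any other data slot would move to a distance between $90W$ and $3\Delta$ from $0$, and $\Gamma$ would move near $2\Omega$. Neither is allowed.

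On the other edges no large state can reach $O$. Exchange steps have size at most $102\Delta$. On a return path a large state stays above $\Omega-128\ell$. On $(v_1,v_2)$ a large state moves near $\pm\Omega$.

(b) The output is close to the average of the inputs. This settles halvers, and pairs of inputs that are both small or both large. A small and a large input give an output near $\Omega/2$ or $3\Omega/2$. Two inputs in $\Gamma$ give an output near $3\Omega$. These outputs are forbidden.

(c) Suppose the state moves on the first edge. This requires $t\in K^+$. It must then stay on the second edge, move on the third and stay on the fourth, and so returns as $t+\tau$.

Suppose it stays on the first edge and moves on the second. This requires $t\in K^-$. It must then stay on the third edge and move on the fourth, and so returns as $t-\tau$.

If it stays on both, then $t\in K^0$ and it must stay throughout. In each case the alternative leaves the allowed set, and the listed transitions are allowed away from the ends of slots. □

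Given a measure on hub states, the *content* of the slot of $\beta$ is its restriction to that slot, translated by $-(\Omega'+\beta)$. Here $\beta$ is evaluated at the actual directions.

**Lemma 3.4.** *If a finite measure on the data slots can be coupled to itself around every exchange, then the contents of the slots $u_j$ solve (3.3), and every other content equals one of them. Conversely, the solution in Lemma 3.2(a) arises from such a measure.*

*Proof.* Let $\mu_X$ denote the restriction to a slot $X$. By Lemma 3.3(c), a chain $(X,Y)$ of direction $\tau$ forces $\mu_Y$ to be $\mu_X$ translated by $\tau$. A chain $(X,Y,Z)$ forces $\mu_Y$ to be the sum of $\mu_X$ translated by $\tau$ and $\mu_Z$ translated by $-\tau$. So contents are constant along (3.7), and the remaining chains express (3.3).

Conversely, place $\eta_j$ in all slots of its sequences (3.7). The supports avoid the ends of the slots. In each chain, swap the corresponding summands. □

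## 4 False solutions of every order

We begin with the true realizations.

**Proof of Theorem 3.1(i).** Consider a realization. Every data slot belongs to a chain, so by Lemma 3.3(c) the hub is not in a data slot. By Lemma 3.3(b) it is not in $\Gamma$. Hence all main dials have small states.

In each generator, (3.6) gives $|t_{w_0}|\le0.6^8|t_{w_8}|$, while the return path gives $t_{w_8}=t_{w_0}$. So all its states vanish. The lock then puts the hub in state $0$, and the other dials and the centers follow. Thus the core is at its true position. Each guard lies on two circles with distinct centers. □

To construct a measure solution, it is enough to specify:

* a distribution of allowed states for each main dial;
* a compatible coupling for each edge between main dials;
* for each junction, a coupling of its inputs whose image under $\Phi$ is the distribution of its output.

Ports copy their main dials. Centers are determined by $(\varphi_1,\varphi_2)$. Each guard is placed measurably as a function of its dial.

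In the next two lemmas we use the coordinate $y=(t-\Omega)/\ell+1/2$.

**Lemma 4.1.** *Each generator has a measure solution in which the distribution of $y$ at $w_0$ has a density $f$ supported in $[0,1.01]$, with $f\ge0.97$ almost everywhere on $[0,0.99]$.*

*Proof.* Inverting the eight halvers gives a map $E$ from states of $w_0$ to states of $w_8$. It is $C^2$-close to an affine map of slope $256$. So on $[0,1.01]$ we have $E'\ge200$ and $|E''|\le0.005(E')^2$.

Let $-\ell s_j$ be the sum of the first $j+1$ steps of the return path, for $0\le j\le260$. The intervals $X_j=[s_j,s_{j+1})$ have lengths in $[0.99,1.01]$. They cover $E([0,1.01])$, because nominally $E(y)-s_0=1+256y$.

If $E(y)\in X_j$, let the state move on the first $j+1$ edges of the path and stay on the rest. It returns to $w_0$ as $E(y)-s_j\in[0,1.01]$, passing through allowed states only. It remains to find a suitable invariant density for this return map.

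We follow Lasota and Yorke [9]. Let $\mathcal F$ be the set of probability densities supported in $[0,1.01]$ whose total variation on $\mathbb R$ is at most $3$. It is nonempty, convex and compact in $L^1$. For $f\in\mathcal F$, the image density $g=(f/E')\circ E^{-1}$ satisfies

$$\operatorname{Var}g\le3/200+0.005=0.02.$$

The return map sends $f$ to $\tilde f(y)=\sum_j(g\mathbf 1_{X_j})(y+s_j)$. The two boundary values of $g$ on $X_j$ sum to at most $\operatorname{Var}_{X_j}g+2\inf_{X_j}g$. Hence

$$\operatorname{Var}\tilde f\le2\operatorname{Var}g+2/0.99<3.$$

The map $f\mapsto\tilde f$ is continuous in $L^1$, so Schauder's theorem gives a fixed point $f\in\mathcal F$. For almost every $y\in[0,0.99]$,

$$f(y)=\sum_jg(y+s_j)\ge\sum_j\Big(\frac1{1.01}\int_{X_j}g-\operatorname{Var}_{X_j}g\Big)\ge\frac1{1.01}-0.02>0.97.\qquad\square$$

**Lemma 4.2.** *Let $\pi$ be any probability measure on $[\Omega-\Delta,\Omega+\Delta]$. The two distributions from Lemma 4.1 have a coupling whose image under the adder of the lock is $0.72\pi+0.28\pi'$, where $\pi'$ is a probability measure on $[\Omega-0.6\ell,\Omega+0.6\ell]$.*

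*Proof.* Fix an output $x\in[\Omega-\Delta,\Omega+\Delta]$. Its $y$-coordinate lies in $[0.499,0.501]$. By (3.6), the level set $\Phi=x$ contains the graph of a function $y_2=F_x(y_1)$ from $[0.1,0.9]$ into $[0.05,0.95]$, with $F_x'\le-0.99$.

Put on this graph the measure with density $0.9$ in $y_1$. It has mass $0.72$, and both its marginals have density below $0.97$. Average these measures over $x$ with respect to $\pi$. The result has image $0.72\pi$, and its marginals are dominated by the two given distributions.

Couple the two remainders, each of mass $0.28$, independently. Their outputs have $y$-coordinate in $[-0.01,1.02]$. □

**Proof of Theorem 3.1(ii).** Take the measure on the data slots given by Lemmas 3.2(a) and 3.4. It has positive mass outside the source. Scale it to have the form $c\delta_{\Omega'+u_1}+0.72\pi$, where $\pi$ is a probability measure on the other data slots.

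Apply Lemma 4.2 to $\pi$. Translate $0.28\pi'$ into $\Gamma$ by the negative of the step of $(v_1,v_2)$, and add it to the hub measure. The total mass is now $1+c$.

The exchanges are satisfied by Lemma 3.4, with the mass in $\Gamma$ staying throughout. The path $v_0,v_1,v_2$ carries the hub measure to $c\delta_0+0.72\pi+0.28\pi'$. This is the output of the lock if we add $c$ times the true solution to the generator solutions and to their coupling.

The mass in $\Gamma$ is smaller than the mass in the data slots. So the hub measure has a coupling with itself that avoids $\Gamma\times\Gamma$, and this satisfies the balance.

Dividing by $1+c$ gives a measure solution. Its marginal at $w_0$ has infinite support. Theorem 2.1(iv) finishes the proof. □

## 5 Termination at generic configurations

Excluding false measure solutions would not by itself give termination at a finite order. We will instead normalize a hypothetical sequence of errors and show that its limit vanishes. The representation (5.1) below is of Lévy–Khintchine type. Related functionals on ideals are used in [2].

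We need Putinar's theorem [18] in the following form. Suppose that $c-\|x\|^2$ is SOS modulo an ideal $I$ for some constant $c$. Then for each polynomial $q$ there is a constant $c_q$ such that $c_q\pm q$ are SOS modulo $I$. Moreover, every linear functional that vanishes on $I$ and is nonnegative on squares is integration against a finite measure on the real zero set of $I$.

The hypothesis holds for $I_e$ on every core edge, since such an edge has a dial as an end. Put $\rho_v=\|x_v-p_v\|^2$.

**Theorem 5.1.** *Let $N\in H$ and let $p\in U_N$ be generic. For all large $k$, every $L\in Y_k$ satisfies $L_v(\rho_v)=0$ for every core sensor $v$.*

*Proof.* Suppose not. Then for infinitely many $k$ there is $L^{(k)}\in Y_k$ with

$$\omega_k=\sum_{v\text{ in the core}}L_v^{(k)}(\rho_v)>0.$$

*Step 1: the normalized limit.* Fix a core edge $e=(v,w)$. Put $p_e=(p_v,p_w)$ and $\rho_e=\rho_v+\rho_w$. Say that a function *vanishes to second order* if its value and gradient vanish at $p_e$. The polynomials with this property are spanned by the products $l^2q$, where $l$ is a linear form in $(x_v,x_w)-p_e$ and $q$ is a polynomial.

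By (2.2), for large $k$,

$$|L_e^{(k)}(l^2q)|\le c_qL_e^{(k)}(l^2)\le c_q\|l\|^2\omega_k.$$

Along a diagonal subsequence, the functionals $L_e^{(k)}/\omega_k$ therefore converge on these polynomials, for all core edges. Call the limits $\Lambda_e$. They agree on polynomials in a common sensor, where we write simply $\Lambda$. By construction $\sum_v\Lambda(\rho_v)=1$.

By (2.2) and Putinar's theorem, $q\mapsto\Lambda_e(l^2q)$ is integration against a measure $m_l$ on $Z_e$. Let $m$ be the sum of these measures over the four coordinate forms. Comparing moments gives $\rho_em_l=l^2m$.

Define $\nu_e=m/\rho_e$ on $Z_e\setminus\{p_e\}$. This measure is finite away from $p_e$. The mass $m_l(\{p_e\})=\Lambda_e(l^2)-\int l^2d\nu_e$ is a nonnegative quadratic form in $l$. Let $\Sigma_e\succeq0$ be its matrix. Then

$$\Lambda_e(F)=\tfrac12\,\Sigma_e\bullet\nabla^2F(p_e)+\int F\,d\nu_e.\tag{5.1}$$

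Formula (5.1) extends $\Lambda_e$ to all smooth functions vanishing to second order. The extension is continuous in the $C^2$ norm on a ball containing $Z_e$. By polynomial approximation, the extensions still agree on functions of a common sensor. In particular, the marginals of the $\nu_e$ at $v$ agree off $p_v$. Call their common restriction $\nu_v$.

For each generator $g$ of $I_e$ we have $\Lambda_e(g^2)=0$, so $\Sigma_e\nabla g(p_e)=0$. These gradients are linearly independent, because no core edge is radial with respect to the pivot. Thus $Z_e$ is smooth at $p_e$, and the range of $\Sigma_e$ is tangent to it. For $F$ vanishing to second order, we obtain

$$F\ge0\text{ on }Z_e\text{ near }p_e,\ \text{ and }F\ge0\ \ \nu_e\text{-a.e.}\quad\Longrightarrow\quad\Lambda_e(F)\ge0.\tag{5.2}$$

*Step 2: supports.* Let $F$ be the polynomial (3.5) of a guard of a dial $v$. By (2.2) on the guard's edge, $\Lambda(F\rho_vq^2)\ge0$ for all polynomials $q$ in $x_v$. By (5.1) and the Weierstrass theorem, $F\ge0$ almost everywhere for $\nu_v$. So $\nu_v$ is concentrated on allowed states.

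The state $0$ is also allowed. Hence Lemma 3.3 applies $\nu_e$-almost everywhere on edges between main dials, and each port has the same distribution of states as its main dial.

For a center $z$, almost every position is compatible with an allowed state of each port. It therefore lies in the coordinate neighborhood. Off $0$, the image of $\nu_z$ under $\varphi_i$ is the measure of the $i$-th attached dial. So Lemma 3.3(b) applies $\nu_z$-almost everywhere.

*Step 3: small states.* Choose a smooth $\psi\ge0$ with $\psi(t)=t^2$ for $|t|\le2$ and $\psi(t)=0$ for $|t|\ge3$. For a dial $v$, put $\mathcal E_v=\Lambda(\psi(t_v))\ge0$. Here and below, functions are extended smoothly outside a neighborhood of the allowed positions.

By (5.2) and Lemma 3.3(a), $\mathcal E_v=\mathcal E_w$ on every edge between dials, except that on $(v_0,v_1)$ we have $\mathcal E_{v_0}\le\mathcal E_{v_1}$.

At a junction, (5.2) shows that $\Lambda(\psi(\varphi_i))$ equals the value of $\mathcal E$ at port $i$. For the anchor of a halver it equals zero. By (3.6) and Lemma 3.3(b),

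$$\psi(\varphi_3)\le0.72\,\big(\psi(\varphi_1)+\psi(\varphi_2)\big)\tag{5.3}$$

near $p_z$ and $\nu_z$-almost everywhere.

In a generator this gives $\mathcal E_{w_0}\le0.72^8\mathcal E_{w_8}=0.72^8\mathcal E_{w_0}$. So $\mathcal E$ vanishes on both generators. By (5.3) it vanishes at $v_2$, and then at $v_1$, at the hub, and at all other dials. In particular, no $\nu_v$ charges a nonzero small state.

*Step 4: large states.* States in the source move to small states of $v_1$. By Step 3, almost all of them move to $0$. Hence the content of the source under $\nu_{v_0}$ is a multiple of $\delta_0$.

Around an exchange, restrict the measures $\nu_e$ to states within $200\Delta$ of $\Omega$. No compatible pair of allowed states has exactly one member in this range. The restrictions are therefore finite measures with matching marginals. Gluing them couples the data part of $\nu_{v_0}$ to itself.

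By Lemma 3.4, the contents solve (3.3). The content of $u_2$ is supported in $[1-\frac1{2N},1+\frac1{2N}]$, and the $\gamma_i$ are linearly independent. By Lemma 3.2(b), all data slots have mass zero.

At the balance, Lemma 3.3(b) bounds $\nu_{v_0}(\Gamma)$ by the mass of the data slots. So the hub has no mass on large states. By Lemma 3.3(a) and (b), neither does any other dial.

*Step 5: conclusion.* On small states, $\rho_v\le c\,\psi(t_v)$ for a dial, and $\rho_z\le c\,(\psi(\varphi_1)+\psi(\varphi_2))$ for a center, with some constant $c$. By (5.2) and Steps 3 and 4, $\Lambda(\rho_v)=0$ throughout the core. This contradicts $\sum_v\Lambda(\rho_v)=1$. □

**Proof of Theorem 3.1(iii).** Enlarge each $I_e$ by the coordinates of $x_v-p_v$ for the core ends $v$ of $e$. By Theorem 5.1 and Cauchy–Schwarz, (2.2) holds for the enlarged ideal.

On a core edge, every polynomial is now congruent to a constant. On the edge of a guard, the difference of the two circle equations confines the guard to a line, and either circle then gives a quadratic equation on that line. So every polynomial is congruent to an affine function of the guard's position.

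Thus for large $k$ we have $\operatorname{rank}M_2=\operatorname{rank}M_1$ for all $L_e$ and $L_i$. The atoms put the core at its true position and each guard at one of its two possible locations. Each of these occurs in a realization. □

**Corollary 5.2.** *There is a fixed graph for which the following hold in the plane, with exact distances.*

(a) *No algorithm, given a rational ball of configurations, distinguishes termination at all generic points of the ball from termination at no point of it.*

(b) *Among the rational balls on which the hierarchy terminates at all generic points, no computable function of the ball bounds the least order at which it terminates at some point.*

(c) *The set of configurations at which it terminates differs by a set of positive measure from every semialgebraic set defined over $\mathbb Q$.*

*Proof.* Take $H$ to be the halting set in Theorem 3.1. This gives (a).

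For fixed $k$, termination at order $k$ at some point of a rational ball is a first-order statement over the reals. It is therefore decidable by Tarski's theorem. A computable bound as in (b) would decide $H$.

It is also decidable whether a semialgebraic set defined over $\mathbb Q$ has an interior point in $U_N$. If such a set agreed with the termination set almost everywhere, this would decide $H$. □

**Remark 5.3.** By Theorem 3.1(i) and [11], the dense moment hierarchy satisfies flat extension at a finite order for every $p\in U_N$, whether or not $N\in H$. The undecidability comes entirely from restricting the blocks to edges.

## 6 Conclusions

Flat solutions of value zero in the edge-based SOS hierarchy describe realizations of finite covers of the network. Whether the maximal solutions ever become flat is undecidable, already for generic planar configurations of one graph. So this hierarchy has no decidable analogue of the stress criteria known for the semidefinite relaxation.

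Our graph is large and the balls $U_N$ are small, so the theorem leaves room for sufficient conditions that cover networks met in practice. The guards also have two locations each. We do not know whether the theorem remains true for networks with a unique realization.
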